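# Online Scaling Decouples Dimension from Accuracy in Smoothed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a smooth convex function on $\mathbb R^n$ to high accuracy $\varepsilon$ takes $\Theta(n\log(1/\varepsilon))$ gradient evaluations in the worst case. We show that a small random linear perturbation turns this product into a sum. For every $L$-smooth convex $f$ and $b\sim\mathcal N(0,\sigma^2I)$, an online scaled gradient method minimizes $f-\langle b,\cdot\rangle$ with $O(\log(\sigma/\varepsilon)+n^2\log^6(2nLR/\sigma))$ gradient evaluations, where $R$ bounds the distance to the solution. Neither strong convexity nor regularity of the Hessian is needed, and convergence is superlinear once the additive cost is paid. The Lipschitz gradient is essential: for every Hölder exponent below one, the perturbed problem still requires $\Omega(n\log(\sigma/\varepsilon)/\log(2n))$ evaluations.

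## 1 Introduction

This paper studies the randomly tilted problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f_b(x):=f(x)-\langle b,x\rangle ,\qquad b\sim\mathcal N(0,\sigma^2I),$$
where $f$ is an arbitrary $L$-smooth convex function, fixed before $b$ is drawn. Let $\kappa$ be its condition number, with $\kappa=\infty$ if $f$ is not strongly convex, and let $\omega:=\min\{n,\sqrt\kappa\}$. Without the tilt, the oracle complexity is settled. For $\kappa\ge2$ it is $\Theta(\omega\log(1/\varepsilon))$ as $\varepsilon\to0$, even for randomized methods [16, 17]. Every digit costs $\omega$ queries, however many digits have already been computed.

Gao, Chu, Ye and Udell [10] proposed to learn the scaling matrix in the update $x^+=x-P\nabla f(x)$ online. On a quadratic, their online scaled gradient method (OSGM) pays once to learn the inverse Hessian, and later digits are cheap. The same holds under a Lipschitz Hessian [4]. A general smooth convex function, however, can present a different Hessian at every scale, so there may be no single matrix to learn. Is the total cost of learning the scaling still bounded on typical instances, uniformly over the whole class?

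We show that it is. Under a random tilt, the best scaling matrices at successive scales form a martingale, and smoothness bounds its total movement.

**Contributions.** Write $\ell:=\log(\sigma/\varepsilon)$.

- We give a method that finds $x$ with $\|\nabla f_b(x)\|\le\varepsilon$ using
$$O\Big(\omega\log\tfrac{LR}{\sigma}+B+\tfrac{\ell}{\log(2+\ell/B)}\Big)$$
gradients. Here $B$ is at most $n\omega$ times logarithmic factors and does not depend on $\varepsilon$. For strongly convex $f$, the factor $n$ can be replaced by an effective dimension.
- We bound the cost of tracking the moving scaling matrix by a log-determinant. No path length appears.
- We prove lower bounds for all randomized first-order methods. If the gradient is only Hölder continuous, cutting planes remain optimal up to a factor $\log n$ after tilting. If it is Lipschitz, an additive cost nearly linear in $n$ is necessary, and the last term above is optimal for large $\ell$.

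| Gradient of $f$ | Known upper bound | Tilted: upper bound | Tilted: lower bound |
|---|---|---|---|
| Lipschitz | $O(n\ell)$ | $O(\ell)+\tilde O(n^2)$ | $\Omega(\ell/\log(n\ell))+\tilde\Omega(n)$ |
| Lipschitz, $\kappa<\infty$ | $O(\omega\ell)$ | $O(\ell)+\tilde O(n\omega)$ | |
| $\nu$-Hölder, $\nu<1$ | $O(n\ell)$ | $O(n\ell)$ | $\Omega((1-\nu)n\ell/\log(2n))$ |

*Table 1: Query complexity for small $\varepsilon$. Tildes hide logarithms of $n$ and $LR/\sigma$ only.*

### 1.1 Related literature

**Learning a preconditioner.** Multidimensional backtracking [15] and OSGM [10] compete with a fixed scaling matrix. Chu et al. [4] allow a moving comparator and pay for its path length. Jiang, Jin and Mokhtari [13] learn a Hessian approximation online.

**Superlinear convergence.** Explicit quasi-Newton rates assume a Lipschitz Hessian or a form of self-concordance [13, 14, 20]. Generalized Newton methods assume semismoothness [1, 18]. Our bound assumes neither. Log-determinant potentials for matrix updates go back to Byrd and Nocedal [3], and we use the symmetric version studied by Sra [22].

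**Perturbed problems.** Smoothed analysis is due to Spielman and Teng [21]. For linear programming it gives interior point bounds logarithmic in $1/\sigma$ [8]. Generic tilts of semialgebraic functions have regular minimizers [6]. We assume no algebraic structure, and we know of no published bound that is uniform over smooth convex functions and separates $n$ from $\log(1/\varepsilon)$.

**Analytic tools.** That a Lipschitz map is nearly affine at most locations and scales is Dorronsoro's theorem [5]; Hytönen and Naor [12] prove it by heat flow. We need an affine-invariant analogue for a map that may be discontinuous. We also borrow stochastic localization [9], the Gaussian change of variables formula [19], randomized smoothing [7] and the noisy power method [11].

## 2 Background and preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|v\|_G:=\sqrt{v^\top Gv}$. The letter $Z$ denotes a fresh $\mathcal N(0,I)$ vector. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

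### 2.1 Assumptions

- **A1:** $f$ is convex and $L$-smooth. It is $\mu$-strongly convex with $\mu\ge0$, and $\kappa=L/\mu$.
- **A2:** Almost surely $f_b$ has a minimizer $x^\star$, and $\mathbb E\|x^\star-x^0\|^2\le R^2$ for a given point $x^0$.

The method knows $L,\mu,R,\sigma$ and queries $\nabla f_b$. It does not know $b$. Put $\bar\kappa:=\min\{\kappa,LR/\sigma\}$. Dividing $f,b,\sigma,\varepsilon$ by $L$, we take $L=1$ in the algorithms and their analysis.

We assume $\ell\ge1$ and fix a target contraction factor $\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, set
$$M:=C_0n^2\bar\kappa\ell/\delta,\qquad \lambda:=\log M.$$

### 2.2 The solution map

The conjugate $f^*$ is finite by A2 and $1$-strongly convex by A1. The minimizers of $f_y$ form the set $\partial f^*(y)$. Let $T:=\nabla f^*$, which exists almost everywhere. For $0<r<\sigma$, let
$$T_r(y):=\mathbb E\,T(y+rZ).$$
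This is the gradient of a smooth $1$-strongly convex function, so it is a diffeomorphism of $\mathbb R^n$ with $\nabla T_r\succeq I$.

The Gaussian average of the distributional Hessian of $f^*$ is $\bar G:=\mathbb E[(x^\star-x^0)b^\top]/\sigma^2$. By A1, A2 and Cauchy–Schwarz, $I\preceq\bar G\preceq\bar\kappa I$.

By Alexandrov's theorem, $\nabla^2f^*(b)$ exists almost surely, and its inverse $H_b\preceq LI$ is the Hessian of $f$ at $x^\star$. Define
$$\mathcal D:=\mathbb E\log\det(\bar\kappa H_b/L)\ \le\ n\log\bar\kappa .$$
If $\mu>0$, then $\mathcal D\le\mathbb E\log\det(H_b/\mu)$. This effective dimension can be much smaller than $n$ for regularized problems.

The next two lemmas substitute for strong convexity.

**Lemma 2.1 (Gradient certificate).** *If $\|\nabla f(x)-y\|\le r/2$, then $\|x-T_r(y)\|\le3r\operatorname{tr}\nabla T_r(y)$. Consequently, $\|\nabla f(T_r(y))-y\|\le3r\operatorname{tr}\nabla T_r(y)$.*

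**Lemma 2.2 (Error bound).** *With probability at least $0.98$, every $x$ with $\|\nabla f_b(x)\|\le\sigma/M^2$ satisfies $\|x-x^\star\|\le M\|\nabla f_b(x)\|$.*

### 2.3 Fallback oracle

The deterministic routine $\mathsf{Solve}(y,x,D,\rho)$ makes $O(\omega\log(2+D/\rho))$ queries to $\nabla f_y$. If $x$ is within distance $D$ of a minimizer of $f_y$, it returns a point where $\|\nabla f_y\|\le\rho$.

Two classical methods provide it [2]. After $N$ queries, the center of gravity method on the ball of radius $D$ has visited a point with gap at most $2D^2(1-1/e)^{N/n}$. Nesterov's method reaches gap $D^2e^{-N/\sqrt\kappa}$. Since $\|\nabla f_y\|^2$ is at most twice the gap, we run the faster method and return the point with the smallest gradient.

## 3 Online scaling along a path of tilts

### 3.1 Revealing the tilt gradually

Define
$$r_j:=\sigma M^{-40(j+1)},\qquad \rho_j:=M^{20}r_j,\qquad y^j:=b+W(r_j^2)\qquad(j\ge0),$$
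where $W$ is a standard Brownian motion in $\mathbb R^n$ sampled by the method. Stage $j$ seeks $x^j$ with $\|\nabla f_{y^j}(x^j)\|\le\rho_j$. The method evaluates $\nabla f_{y^j}$ as $\nabla f_b-W(r_j^2)$.

The added noise ensures that the first $j$ stages depend on $b$ only through $y^0,\dots,y^j$. Let $\mathcal F_j$ be generated by these tilts and the other random choices made through stage $j$.

Under the *reference law*, $y^0\sim\mathcal N(0,(\sigma^2-r_0^2)I)$ and the increments $y^{j+1}-y^j\sim\mathcal N(0,(r_j^2-r_{j+1}^2)I)$ are all independent, and $b=\lim_jy^j$.

**Lemma 3.1 (Reference law).** *The true and reference laws of $(b,y^0,y^1,\dots)$ are within total variation distance $0.01$. The law of $b$ is the same under both.*

The lemmas and propositions of Sections 3.2 and 4 refer to the reference law.

### 3.2 Hindsight scaling matrices

The scaling matrix appropriate to stage $j$ is $G_j:=\nabla T_{r_j}(y^j)$. By the semigroup property of Gaussian convolution, $(G_j)$ is a martingale with mean $\bar G$. We measure its movement by
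$$\Delta_j:=\log\det G_j-\mathbb E[\log\det G_{j+2}\mid\mathcal F_j]\ge0,\qquad \bar\Delta_j:=\Delta_j+M^{-10}.$$
We measure the distance of a scaling matrix $P\succ0$ from $G$ by
$$\Psi(G,P):=2\log\det\tfrac{G+P}2-\log\det G-\log\det P\ \ge0 .$$

**Lemma 3.2 (Hindsight).** *Under A1 and A2:*

1. *$\sum_{j\ge0}\mathbb E\Delta_j\le2\mathcal D$.*
2. *$\mathbb E\Psi(G_j,\bar\kappa I)\le\mathcal D$ for every $j$.*
3. *$\mathbb E[\Psi(G_{j+2},P)\mid\mathcal F_j]\le\Psi(G_j,P)+\Delta_j$ for every $\mathcal F_j$-measurable $P\succ0$.*

The same budget $\mathcal D$ will pay both for the movement of the comparator and for the nonlinearity of $\nabla f$.

## 4 Spectral surrogate

### 4.1 Surrogate loss

Our surrogate loss is
$$e_G(P):=\|P^{-1/2}GP^{-1/2}-I\|.$$
It predicts progress only if $\nabla f$ is nearly affine where we query it. The next two propositions establish this. In both, condition on $\mathcal F_j$, suppose $\operatorname{tr}G_j\le M$, and write
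$$G:=G_j,\qquad S:=T_{r_{j+2}},\qquad Y\sim\mathcal N(y^j,(r_j^2-r_{j+2}^2)I).\tag{1}$$

**Proposition 4.1 (Properties of the solution map).** *Let the random vector $v$ and scalar $h>0$ be jointly independent of $Y$, with $\mathbb E[vv^\top]\preceq G^{-1}$ and $h\|v\|\le M^{-2}r_j$. Then*
$$\mathbb E\min\Big\{1,\ \big\|\tfrac{S(Y+hv)-S(Y)}h-Gv\big\|_{G^{-1}}^2\Big\}\le24\bar\Delta_j .$$

Evaluating $S$ requires solving an optimization problem. The key step transfers this property to the gradient oracle, with no polynomial loss in dimension or conditioning.

**Proposition 4.2 (Properties of the gradient).** *Let $G/2\preceq P\preceq2G$, $\ M^{10}r_{j+2}\le s\le M^{-10}r_j$ and $M^{-2}\le\theta\le1$. If $\xi\sim\mathcal N(0,P)$ is independent of $Y$, then*
$$\mathbb P\big\{\|\nabla f(S(Y)+s\xi)-Y-sG^{-1}\xi\|_G>2\theta s\big\}=O(\bar\Delta_j/\theta^2).$$

Stage $j$ starts from $z^0=x^{j-1}$ and takes $m:=\lceil43\lambda/\log(1/\delta)\rceil$ scaled gradient steps
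$$z^{i+1}=z^i-\tfrac12P_j\big[\nabla f_{y^j}(z^i+s_i\xi^i)+\nabla f_{y^j}(z^i-s_i\xi^i)\big],\qquad s_i:=\delta^iM^2\rho_{j-1},\tag{2}$$
with independent $\xi^i\sim\mathcal N(0,P_j)$. The stage *fails* if $\|\nabla f_{y^j}(z^m)\|>\rho_j$.

For the analysis, call stage $j$ *regular* if both of the following hold:

- $\operatorname{tr}G_{j-2}\le M$ and $\operatorname{tr}G_j\le M$.
- Whenever $\|y-y^j\|\le2Mr_j$, every minimizer of $f_y$ is within $3M\rho_{j-1}$ of $x^{j-1}$.

**Lemma 4.1 (Surrogate loss and contraction).** *If $P_j$ is $\mathcal F_{j-2}$-measurable and $e_{G_{j-2}}(P_j)\le\delta/4$, then*
$$\mathbb P\{\text{stage $j$ is regular and fails}\mid\mathcal F_{j-2}\}=O(\lambda^3\delta^{-2}\bar\Delta_{j-2}).$$

### 4.2 Online learning algorithm

The learner updates only after a failure. It runs a power method to find a direction with large surrogate loss, and then makes a rank-two correction with stepsize $\gamma:=\delta/800$.

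> **Algorithm 1: $\mathsf{Update}(P)$ in stage $j$**
>
> Set $A=P^{1/2}$, $k=\lceil3\lambda\rceil$ and $v_0\sim\mathcal N(0,I)$.
>
> **For** $i=0,\dots,k-1$:
> 1. Draw a fresh $Y$ as in (1). Set $p=A^{-1}v_i$ and $h=r_{j+1}/\|p\|$.
> 2. Let $x'$ and $x''$ be the outputs of $\mathsf{Solve}(\cdot,x^{j-1},3M\rho_{j-1},r_{j+2}/2)$ at $Y$ and $Y+hp$.
> 3. Set $v_{i+1}=A^{-1}(x''-x')/h-v_i$. If $v_{i+1}=0$, return $P$.
>
> **Return** $P^+=A\big(I+\gamma(uv^\top+vu^\top)\big)A$, where $u=v_k/\|v_k\|$ and $v=v_{k-1}/\|v_{k-1}\|$.

**Lemma 4.2 (Learnability).** *Algorithm 1 makes $O(\omega\lambda^2)$ queries and always satisfies $\Psi(G_j,P^+)\le\Psi(G_j,P)+3\gamma$. If stage $j$ is regular and $e_{G_j}(P)>\delta/16$, then, over the randomness of Algorithm 1,*
$$\mathbb E\Psi(G_j,P^+)\le\Psi(G_j,P)-4\gamma^2+O(\lambda^3\delta^{-5}\bar\Delta_j).$$

### 4.3 Algorithm design and analysis

Lemma 4.1 requires the scaling matrix to be chosen two stages ahead. The method therefore keeps one matrix for even stages and one for odd stages.

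> **Algorithm 2: Online scaled gradient method for tilted objectives**
>
> Set $x^1=\mathsf{Solve}(y^1,x^0,11R,\rho_1)$, $\ P_2=P_3=\bar\kappa I$ and $J=\lceil\ell/(40\lambda)\rceil$.
>
> **For** $j=2,\dots,J$:
> 1. Compute $z^m$ by (2).
> 2. If the stage succeeds, set $x^j=z^m$ and $P_{j+2}=P_j$.
> 3. Otherwise set $x^j=\mathsf{Solve}(y^j,x^{j-1},3M\rho_{j-1},\rho_j)$ and $P_{j+2}=\mathsf{Update}(P_j)$.
>
> **Output** $x^J$.

Lemmas 3.2, 4.1 and 4.2 bound the total number of failures, which gives the main result.

**Theorem 4.1 (Global convergence).** *Under A1 and A2, with probability at least $0.9$ over $b$ and its own randomness, Algorithm 2 returns $x$ with $\|\nabla f_b(x)\|\le\varepsilon$ after*
$$O\Big(\frac{\ell}{\log(1/\delta)}+\omega\log\frac{LR}\sigma+\frac{\omega(1+\mathcal D)}{\delta^7}\log^5\frac{n\bar\kappa\ell}\delta\Big)$$
*gradient evaluations.*

**Corollary 4.1 (Smoothed complexity).** *Let $\bar{\mathcal D}\le n\log\bar\kappa$ be a known upper bound on $\mathcal D$, and let $B:=\omega(1+\bar{\mathcal D})\log^5(2n\bar\kappa)$. With $\delta=\frac12\min\{1,(B/\ell)^{1/8}\}$, the bound becomes*
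$$O\Big(\omega\log\frac{LR}\sigma+B+\frac\ell{\log(2+\ell/B)}\Big).$$
*In particular, it is $O(\ell+n^2\log^6(2nLR/\sigma))$ for every $f$ satisfying A1 and A2.*

*Remark 1.* For an absolute constant $C$, a budget of $N\ge2CB$ queries after the initial solve gives gradient norm $\sigma(CB/N)^{\Omega(N)}$. This has the form of the superlinear rate proved for quadratics in [10]. For bounded $\kappa$ it starts after $\tilde O(n)$ queries.

## 5 Lower bounds

In this section $x^0=0$ and, by rescaling, $\sigma=1$. A method may be randomized, may know $b$, and receives both $f(x)$ and $\nabla f(x)$. We say it *needs $N$ queries on $f$* if, with probability at least $0.99$, it either makes at least $N$ queries or outputs a point with $\|\nabla f_b\|>\varepsilon$.

**Theorem 5.1 (Lower bounds).** *There are absolute constants $c,C>0$ such that, for every $n$ and every method, each item below holds for some convex differentiable $f$.*

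1. *Let $\nu\in(0,1)$ and $(1-\nu)\ell\ge C\log(2n)$. Then $\|\nabla f(x)-\nabla f(x')\|\le Cn^5\max\{\|x-x'\|^\nu,\|x-x'\|\}$ for all $x,x'$, A2 holds with $R=1$, and the method needs $c(1-\nu)n\ell/\log(2n)$ queries.*
2. *Let $\min\{\ell,\log\Lambda\}\ge C\log(2n)$. Then A1 and A2 hold with $LR\le\Lambda$, and the method needs $cn\min\{\ell,\log\Lambda\}/\log(2n)$ queries.*
3. *Let $\ell\ge C\log(2n)$. Then A1 and A2 hold with $LR\le6n^2$, and the method needs $c\ell/\log(2n\ell)$ queries.*

*Remark 2.* By item 1, dimension and accuracy decouple only at Hölder exponent one. By item 3 and Corollary 4.1, the smoothed complexity is $\Theta(\ell/\log\ell)$, with constants independent of $n$, when $\ell\ge Cn^3$ and $LR/\sigma$ is a fixed polynomial in $n$ of size at least $6n^2$.

## 6 Conclusions and future directions

After a random tilt, the cost of learning a scaling matrix is bounded independently of the accuracy, on every smooth convex function. We have not determined this cost exactly: up to logarithms, it lies between $n$ and $n^2$. Our bound improves on the worst-case bound only when $\ell$ exceeds $1+\mathcal D$ by a polylogarithmic factor. The analysis also assumes exact arithmetic and has large constants. Closing the gap and finding a practical single-loop variant remain open.

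# Appendix

Since $M\ge C_0n$, both $\mathbb P\{\|Z\|>M\}$ and $\mathbb E[\|Z\|1_{\|Z\|>M}]$ are at most $M^{-10}$. We use this throughout.

## A Proof of results in Section 2

### A.1 Proof of Lemma 2.1

Let $y'=\nabla f(x)$, $d=T_r(y)-x$ and $G=\nabla T_r(y)$. Define
$$\phi(z)=f^*(y+rz)-f^*(y')-\langle x,y+rz-y'\rangle\ge0.$$
Convexity gives $\phi(z)\le\langle T(y+rz)-x,\,y-y'+rz\rangle$. Gaussian integration by parts then gives $\mathbb E\phi(Z)\le r\|d\|/2+r^2\operatorname{tr}G$.

For a unit vector $u$, integrating by parts again,
$$r\langle d,u\rangle=\mathbb E[\phi(Z)\langle Z,u\rangle]\le\tfrac12\mathbb E[\phi(Z)(1+\langle Z,u\rangle^2)]=\mathbb E\phi(Z)+\tfrac12r^2u^\top Gu.$$
Taking $u$ along $d$ yields $\|d\|\le3r\operatorname{tr}G$. For the second claim, let $x$ minimize $f_y$ and use $1$-smoothness. ∎

### A.2 Proof of Lemma 2.2

Let $D(v)=f^*(b+v)-f^*(b)-\langle x^\star,v\rangle\ge0$ and $t=200n\bar\kappa$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Fix all coordinates of $b$ except the $i$-th, and let the measure $\pi_i$ be the second derivative of $f^*$ on the resulting line.

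The weak-type maximal inequality on the line holds with constant $2$ for any base measure. So the probability that some open interval $I\ni b_i$ has $\int_I\varphi\,d\pi_i>t\int_I\varphi$ is at most $\frac2t\int\varphi\,d\pi_i$. Averaging over the other coordinates gives $2\bar G_{ii}/t$. Hence, with probability at least $0.98$, no such interval exists for any $i$, $\|b\|\le M\sigma$, and $x^\star$ is unique.

On this event, take $I=(b_i-h,b_i+h)$ with $h\le\sigma/M$. The density varies by a factor of at most $e^3$ on $I$, so $D(\pm he_i)\le h\pi_i(I)\le41th^2$. By convexity, $D(v)\le41nt\|v\|^2$ whenever $\sqrt n\|v\|\le\sigma/M$.

If $v=\nabla f_b(x)$ has norm at most $\sigma/M^2$, then $x-x^\star\in\partial D(v)$. Therefore
$$\|x-x^\star\|\,\|v\|\le\max_{\|v'\|\le2\|v\|}D(v')\le164nt\|v\|^2\le M\|v\|^2.$$
The case $v=0$ follows from uniqueness. ∎

## B Proof of results in Section 3

### B.1 Proof of Lemma 3.1

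The vector $b$ has the same marginal under both laws, and so does the noise sequence $(y^j-b)_j$. Under the true law the two are independent. The relative entropy of the reference law with respect to the true law is therefore their mutual information under the reference law.

Under that law, $y^0$ is independent of the noise sequence. The mutual information is thus the differential entropy of $b$ minus that of $y^0$, which is $-\frac n2\log(1-M^{-80})$. Pinsker's inequality finishes the proof. ∎

### B.2 Proof of Lemma 3.2

The singular part of the distributional Hessian of $f^*$ is positive semidefinite, so $G_j\succeq\mathbb E[\nabla^2f^*(b)\mid\mathcal F_j]$. Since $\log\det$ is concave and monotone,
$$n\log\bar\kappa-\mathcal D=\mathbb E\log\det\nabla^2f^*(b)\le\mathbb E\log\det G_j\le\log\det\bar G\le n\log\bar\kappa.$$
Item 1 follows by telescoping over even and odd $j$ separately. Item 2 follows from this display and $\mathbb E\log\det\frac{G_j+\bar\kappa I}2\le n\log\bar\kappa$. Item 3 follows from $\mathbb E[\log\det(G_{j+2}+P)\mid\mathcal F_j]\le\log\det(G_j+P)$. ∎

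## C Proof of results in Section 4

### C.1 Auxiliary results

In the setting of (1), define
$$\Xi(y):=G^{-1/2}\nabla S(y)G^{-1/2}-I,\qquad d(y):=\operatorname{tr}\Xi(y)-\log\det(I+\Xi(y))\ge0.$$
Since $\mathbb E\Xi(Y)=0$, we have $\mathbb E\,d(Y)=\Delta_j$.

For $t>-1$ we have $t-\log(1+t)\ge\frac14\min\{t^2,|t|\}$ and $2\log(1+t)\le1+t$. Summing over eigenvalues gives
$$\min\{\|\Xi\|_F^2,\|\Xi\|_F\}\le4d,\qquad\|\Xi\|\le1+4d,\qquad\log\det(I+\Xi)\le n+d.\tag{3}$$

Let $\mathcal B$ be the event $\|Y-y^j\|\le Mr_j$, which fails with probability at most $M^{-10}$. On $\mathcal B$, the density of $Y$ is at most $\exp(2M\|u\|/r_j+\|u\|^2/r_j^2)$ times its value at $Y+u$. Hence, for every $F\ge0$,
$$\mathbb E[1_{\mathcal B}F(Y+u)]\le2\,\mathbb EF(Y).\tag{4}$$
This holds for fixed $u$ with $\|u\|\le M^{-2}r_j$, and for an independent centered Gaussian $u$ with $\mathbb E\|u\|^2\le M^{-4}r_j^2$.

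### C.2 Proof of Proposition 4.1

Let $\psi(w)=\sqrt{1+\|w\|^2}-1$. This function is convex in $w$ and concave in $\|w\|^2$. It satisfies
$$\tfrac13\min\{1,\|w\|^2\}\le\psi(w)\le\min\{\|w\|^2,\|w\|\}.$$
The error in the statement, multiplied by $G^{-1/2}$, is $w=\int_0^1\Xi(Y+thv)G^{1/2}v\,dt$. Apply in turn convexity, (4) conditionally on $(v,h)$, concavity, and (3):
$$\mathbb E[1_{\mathcal B}\psi(w)]\le2\,\mathbb E\psi(\Xi(Y)G^{1/2}v)\le2\,\mathbb E\min\{\|\Xi(Y)\|_F^2,\|\Xi(Y)\|_F\}\le8\Delta_j.$$
Thus $\mathbb E\min\{1,\|w\|^2\}\le24\Delta_j+M^{-10}$. ∎

### C.3 Proof of Proposition 4.2

**Step 1: change of variables.** Fix $Y$. Let $A=P^{1/2}$ and $K=G^{-1/2}A$, so that $\|K\|,\|K^{-1}\|\le\sqrt2$. Define
$$y(z)=Y+sG^{-1}Az,\qquad \Phi(z)=s^{-1}A^{-1}\big[S(y(z))-S(Y)\big]=:z+w(z).$$
Then $\Phi$ is a diffeomorphism and $\nabla w=K^{-1}\Xi K$. Here and below, $\Xi$ and $d$ are evaluated at $y(z)$.

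Put $\hat z=\Phi^{-1}(A^{-1}\xi)$, so that $S(y(\hat z))=S(Y)+s\xi$. The density of $\hat z$ relative to the standard Gaussian is $e^{V}$, where
$$V=\log\det(I+\Xi)-\langle z,w\rangle-\tfrac12\|w\|^2=\operatorname{div}w-\langle z,w\rangle-d-\tfrac12\|w\|^2 .$$

**Step 2: a good set.** Let $\mathcal A=\{z:\|w\|<\theta,\ d\le M^2\}$, and suppose $\hat z\in\mathcal A$. Then
$$\|y(\hat z)-Y-sG^{-1}\xi\|_G=s\|Kw\|\le\sqrt2\,\theta s.$$
By (3), $\operatorname{tr}\nabla S(y(\hat z))\le6M^3$. Lemma 2.1 gives
$$\|\nabla f(S(Y)+s\xi)-y(\hat z)\|_G\le18M^{3.5}r_{j+2}\le\theta s/2.$$
It therefore suffices to bound $\mathbb P\{\hat z\notin\mathcal A\}$.

**Step 3: its probability.** Let $\tau=\min\{1,\|w\|^2/\theta^2\}$ and $\chi=1-\tau$. Write $\mathbb E_z$ for expectation over a standard Gaussian $z$. We may assume $\mathbb E_zd<\infty$, since otherwise the bound below is trivial. By (3),
$$|\langle\nabla\chi,w\rangle|\le2\tau\|\nabla w\|\le4\tau+16d.$$
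The field $\chi w$ is bounded and locally Lipschitz, with integrable divergence. Gaussian integration by parts gives $\mathbb E_z[\chi(\operatorname{div}w-\langle z,w\rangle)]=-\mathbb E_z\langle\nabla\chi,w\rangle$. Together with $\chi\|w\|^2\le\tau$, this yields
$$\mathbb E_z[\chi(1+V)]\ge1-17\,\mathbb E_zd-6\,\mathbb E_z\tau.$$
Where $d>M^2$, (3) gives $\chi(1+V)\le1+n+d+\|z\|\le2d+\|z\|1_{\|z\|>M}$. Using $e^V\ge1+V$, we obtain
$$\mathbb P\{\hat z\in\mathcal A\mid Y\}\ge\mathbb E_z[\chi(1+V)1_{d\le M^2}]\ge1-19\,\mathbb E_zd-6\,\mathbb E_z\tau-M^{-10}.$$

**Step 4: averaging over $Y$.** By (4), $\mathbb E[1_{\mathcal B}\,d]\le2\Delta_j$. Apply Proposition 4.1 with $v=G^{-1}Az\,1_{\|z\|\le M}/\sqrt2$ and $h=\sqrt2s$. When $\|z\|\le M$, the error there has norm $\|Kw\|/\sqrt2\ge\|w\|/2$. Hence $\mathbb E\tau=O(\bar\Delta_j/\theta^2)$, and the claim follows. ∎

### C.4 Proof of Lemma 4.1

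Condition on $\mathcal F_{j-2}$, and assume $\operatorname{tr}G_{j-2}\le M$, since otherwise the stage is not regular. Use (1) at index $j-2$, with $Y=y^j$. Put $P=P_j$, $\theta=\delta/(8\lambda)$ and $e^i=z^i-S(Y)$.

The eigenvalues of $G^{-1/2}PG^{-1/2}$ lie in $[1-\delta/2,1+\delta/2]$. The radii satisfy $M^{19}r_j\le s_i\le M^{-18}r_{j-2}$ for $i<m$. So Proposition 4.2 applies at every step.

We show by induction that $\|e^i\|_{G^{-1}}\le s_i/\lambda$ outside a small event. In a regular stage, Lemma 2.1 gives $\|e^0\|\le3M\rho_{j-1}+3Mr_j\le s_0/\lambda$, and $G\succeq I$.

Suppose the claim holds at step $i$. Let $\mathcal N_i(Y)$ be the set of $\zeta$ for which $\xi=P^{1/2}\zeta$ lies in the bad event of Proposition 4.2 with $s=s_i$. Its Gaussian measure $\beta_i(Y)$ has mean $O(\bar\Delta_{j-2}/\theta^2)$.

The two queries in (2) correspond to $\zeta=a\pm Z$. Here $a=P^{-1/2}e^i/s_i$ is determined before $Z$ is drawn, and $\|a\|\le2/\lambda$. Comparing Gaussian densities, each query lands in $\mathcal N_i(Y)$ with conditional probability at most
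$$e^3\beta_i(Y)+\mathbb P\{\langle a,Z\rangle>2\}\le e^3\beta_i(Y)+M^{-10}.$$
If neither does, the averaged gradient in (2) equals $G^{-1}e^i+u$ with $\|u\|_G\le2\theta s_i$. Then
$$\|e^{i+1}\|_{G^{-1}}=\|(I-PG^{-1})e^i-Pu\|_{G^{-1}}\le\frac{\delta s_i}{2\lambda}+4\theta s_i=\frac{s_{i+1}}\lambda .$$

Finally, $s_m\le M^{19}r_j$. By smoothness and Lemma 2.1,
$$\|\nabla f_{y^j}(z^m)\|\le\|e^m\|+3Mr_j\le\sqrt M s_m+3Mr_j\le\rho_j.$$
A union bound over the $m=O(\lambda)$ steps completes the proof. ∎

### C.5 Proof of Lemma 4.2

Algorithm 1 makes $2k$ calls to $\mathsf{Solve}$, each costing $O(\omega\lambda)$ queries.

**Step 1: the change in potential.** Let $E=A^{-1}GA^{-1}-I\succ-I$. Let $F=E(2I+E)^{-1}$, so that $\|F\|\le1$, and let $U=\gamma(uv^\top+vu^\top)$. Concavity of $\log\det$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, give
$$\Psi(G,P^+)-\Psi(G,P)\le2\operatorname{tr}\big((2I+E)^{-1}U\big)-\operatorname{tr}U+\|U\|_F^2\le-2\gamma\,u^\top Fv+4\gamma^2.\tag{5}$$
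If the algorithm returns early, take $u=v=0$. The right side is at most $3\gamma$.

**Step 2: the computed iterates follow the exact power method.** Now let the stage be regular and $\eta:=\|E\|>\delta/16$. Put $\Gamma=1+\eta\le17\eta/\delta$. Then $P^{-1}\preceq\Gamma G^{-1}\preceq\Gamma I$. Define
$$\bar v_i=v_i/\eta^i,\qquad q_i=(E/\eta)^iv_0,\qquad \alpha=\delta^3/(35\cdot10^6k).$$
Let $\mathcal E_i$ be the event that $\|v_0\|\le M$, that $v_i$ is computed, and that $\|\bar v_t-q_t\|\le35t\alpha/\delta$ for all $t\le i$. Since $\mathbb E[q_iq_i^\top]\preceq I$, we have $\mathbb E[1_{\mathcal E_i}\bar v_i\bar v_i^\top]\preceq4I$.

On $\mathcal E_i$, with $v_i\ne0$, write $\bar p=A^{-1}\bar v_i$ and $\bar h=r_{j+1}/\|\bar p\|$. Then
$$\bar v_{i+1}-(E/\eta)\bar v_i=\eta^{-1}A^{-1}\big[(x''-x')/\bar h-G\bar p\big].\tag{6}$$
There are two sources of error.

- *Nonlinearity.* Apply Proposition 4.1 to the vector $1_{\mathcal E_i}\bar p/(2\sqrt\Gamma)$ and the scalar $2\sqrt\Gamma\bar h$. Except with probability $O(\bar\Delta_j/\alpha^2)$, replacing $x',x''$ by $S(Y),S(Y+\bar h\bar p)$ in (6) gives a vector of norm at most $2\Gamma\alpha/\eta\le34\alpha/\delta$.
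- *Inexact solves.* By (4) and Markov's inequality, except with probability $O(M^{-10})$, the event $\mathcal B$ holds and $\operatorname{tr}\nabla S\le M^{11}$ at both tilts. Regularity then makes both calls to $\mathsf{Solve}$ valid. By Lemma 2.1, each output is within $3M^{11}r_{j+2}$ of the corresponding value of $S$. This contributes at most $6M^{-29}\Gamma(M+1)/\eta\le\alpha/\delta$ to (6).

Let $\zeta$ be the component of $v_0$ along a unit eigenvector of $E$ with eigenvalue $\pm\eta$. With probability at least $1-\delta/400$, we have $\|q_i\|\ge|\zeta|\ge\delta/400$ for all $i$. Together with $\mathcal E_i$, this rules out an early return. So both this bound and $\mathcal E_k$ hold, except with probability
$$\pi\le\delta/400+O(k\bar\Delta_j/\alpha^2)=\delta/400+O(\lambda^3\delta^{-6}\bar\Delta_j).$$

**Step 3: progress.** Work on that event. Let $u^0=q_k/\|q_k\|$ and $v^0=q_{k-1}/\|q_{k-1}\|$. By Cauchy–Schwarz, the ratios $\|q_{i+1}\|/\|q_i\|$ are nondecreasing. Their product is at least $M^{-2}$, so the last is at least $M^{-2/k}\ge1/2$. Hence $\|Ev^0\|\ge\eta/2$, and
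$$(u^0)^\top Fv^0=\frac{(v^0)^\top E^2(2I+E)^{-1}v^0}{\|Ev^0\|}\ge\frac{\eta}{2(2+\eta)}\ge\frac\delta{65}.$$
On $\mathcal E_k$ we have $\|\bar v_i-q_i\|\le\delta^2/10^6$. So $\|u-u^0\|$ and $\|v-v^0\|$ are at most $\delta/1250$, and $u^\top Fv\ge\delta/100$.

Since $u^\top Fv\ge-1$ always,
$$\mathbb E[u^\top Fv]\ge\delta/100-2\pi\ge4\gamma-O(\lambda^3\delta^{-6}\bar\Delta_j).$$
Substituting into (5) proves the lemma. ∎

### C.6 Proof of Theorem 4.1

We work under the reference law.

**Step 1: a good event.** Let $\mathcal G$ be the event that:

- the conclusion of Lemma 2.2 holds;
- $\|x^\star-x^0\|\le10R$;
- $\|y^j-b\|\le Mr_j$ for all $j\le J$;
- $\operatorname{tr}G_j\le M$ for all $j$.

By Doob's inequality, the last condition fails with probability at most $n\bar\kappa/M$. Markov's inequality handles the second, and a union bound with $J\le M$ handles the third. Thus $\mathbb P(\mathcal G)\ge0.95$.

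On $\mathcal G$, the minimizers of $f_{y^1}$ lie within $10R+M^2r_1\le11R$ of $x^0$. So the first solve is valid.

Suppose $\|\nabla f_{y^{j-1}}(x^{j-1})\|\le\rho_{j-1}$. The error bound gives $\|x^{j-1}-x^\star\|\le2M\rho_{j-1}$. It also places the minimizers of $f_y$ within $3M^2r_j\le M\rho_{j-1}$ of $x^\star$ whenever $\|y-y^j\|\le2Mr_j$. Hence stage $j$ is regular, and either branch returns $x^j$ with $\|\nabla f_{y^j}(x^j)\|\le\rho_j$.

By induction, on $\mathcal G$ all stages are regular and $\|\nabla f_b(x^J)\|\le2\rho_J\le\varepsilon$.

**Step 2: counting failures.** Consider the modified run that skips $\mathsf{Update}$ in irregular stages. It agrees with Algorithm 2 on $\mathcal G$, and $P_j$ is still $\mathcal F_{j-2}$-measurable. Let $I_j'$ indicate that stage $j$ is regular, fails, and has $e_{G_j}(P_j)\le\delta/16$. Let $I_j''$ indicate the same with $e_{G_j}(P_j)>\delta/16$.

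If $I_j'=1$, then either $e_{G_{j-2}}(P_j)\le\delta/4$ or $\|G_{j-2}^{-1/2}G_jG_{j-2}^{-1/2}-I\|>\delta/16$. Lemma 4.1 bounds the first case, and (3) with Markov's inequality bounds the second. So $\mathbb EI_j'=O(\lambda^3\delta^{-2}\,\mathbb E\bar\Delta_{j-2})$.

Lemma 4.2 and item 3 of Lemma 3.2 give
$$\mathbb E\Psi(G_{j+2},P_{j+2})\le\mathbb E\Psi(G_j,P_j)-4\gamma^2\,\mathbb EI_j''+3\gamma\,\mathbb EI_j'+O(\lambda^3\delta^{-5}\,\mathbb E\bar\Delta_j).$$
Sum over $2\le j\le J$, and use $\Psi\ge0$ together with items 1 and 2 of Lemma 3.2:
$$\sum_{j=2}^J\mathbb E[I_j'+I_j'']=O\big(\lambda^3\delta^{-7}(1+\mathcal D)\big).$$
By Markov's inequality, the sum obeys a bound of the same order with probability $0.99$.

**Step 3: counting queries.** The steps (2) cost $(J-1)(2m+1)=O(\ell/\log(1/\delta))$ queries in total. The initial solve costs $O(\omega\lambda+\omega\log(R/\sigma))$. Each failure costs $O(\omega\lambda^2)$. These add up to the stated bound. By Lemma 3.1, the success probability under the true law is at least $0.93$. ∎

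### C.7 Proof of Corollary 4.1

Since $\log B=O(\log(2n\bar\kappa))$, we have $\lambda=O(\log(2n\bar\kappa)+\log(2+\ell/B))$. The last term in Theorem 4.1 is therefore
$$O\big(B(1+\ell/B)^{7/8}\log^5(2+\ell/B)\big)=O\big(B+\ell/\log(2+\ell/B)\big).$$
For the first term, $\log(1/\delta)=\Omega(\log(2+\ell/B))$. ∎

## D Proof of results in Section 5

We build $f^*$ from convex piecewise affine functions on nested triangulations. The solution depends on the heights of all $n+1$ vertices of the simplex containing $b$, and a query rarely uncovers two heights at once.

### D.1 Construction

Let $\mathcal L$ consist of the linear forms $y_i$ and $y_i-y_{i'}$ for $i<i'$. There are at most $n^2$ of them. The hyperplanes $\{\alpha(y)\in\mathbb Z\}$, $\alpha\in\mathcal L$, form the Freudenthal triangulation. The vertices of each simplex are obtained from a lattice point by adding the $n$ coordinate vectors one at a time.

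Let $q=\frac12\sum_{\alpha\in\mathcal L}\alpha^2$, so that $I\preceq\nabla^2q\preceq(n+1)I$. Let $\pi$ interpolate $t^2/2$ linearly between the integers, and let $\phi_v$ be the hat function of the vertex $v$. For heights $u_v\in[0,1]$, set
$$\Pi(y)=\sum_{\alpha\in\mathcal L}\pi(\alpha(y))+\frac1{4\sqrt n}\sum_{v\in\mathbb Z^n}u_v\phi_v(y).$$
Across each facet, the normal derivative of the first sum jumps by at least $1$. The second term has gradient of norm at most $1/4$. Hence $\Pi$ is convex and affine on each simplex. Moreover, $\Pi-q$ is bounded, nonnegative and $n^2$-Lipschitz.

Choose meshes $1\ge h_1>h_2>\cdots$ whose ratios $h_j/h_{j+1}$ are integers of size at least $K:=10^5n^5$. Choose summable weights $a_j\ge0$ and $a_\infty\ge0$. Let $\Pi^{(j)}$ be copies of $\Pi$ with independent uniform heights, and define $f$ by
$$f^*(y)=a_\infty q(y)+\sum_{j\ge1}a_jh_j^2\,\Pi^{(j)}(y/h_j).$$
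Put $A_j=a_\infty+\sum_{i>j}a_i$. Let $F_j$ be the sum of levels $1,\dots,j$, which is affine on each level-$j$ simplex. Then
$$f^*-F_j-A_jq\quad\text{is $n^2A_jh_{j+1}$-Lipschitz.}\tag{7}$$
Monotonicity of $\partial F_j$ and (7) show that, for $x\in\partial f^*(y)$, $x'\in\partial f^*(y')$ and every $j\ge0$,
$$\|y-y'\|\le\|x-x'\|/A_j+2n^2h_{j+1}.\tag{8}$$
Our choices below have $A_j>0$ for all $j$. So $f$ is differentiable, and the *answer* $\nabla f(x)$ is the unique maximizer of $\langle x,\cdot\rangle-f^*$. Also, (7) with $j=0$ gives
$$\|x^\star\|\le A_0\big((n+1)\|b\|+n^2\big).\tag{9}$$

### D.2 The time spent on one level

Let $\Sigma_j$ be the level-$j$ simplex containing $b$. Let $B_j$ be the closed ball of radius $2\sqrt nh_j$ around $b$. It contains the supports of the hat functions of the vertices of $\Sigma_j$. Let $t_j$ be the index of the first query whose answer lies in $B_j$. An answer *touches* a vertex if that vertex's hat function is positive at the answer.

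Call level $j$ *nested* if $B_{j+1}\subset\operatorname{int}\Sigma_j$. Each $\alpha(b)$ modulo $h_j$ has density at most $2/h_j$. So a level is not nested with probability at most $12n^{2.5}/K\le10^{-3}$.

Condition on $b$, on the randomness of the method, and on all heights except the $n+1$ level-$j$ heights of $\Sigma_j$. We use three facts about these remaining heights.

**(a)** *The time $t_j$ and the queries up to it do not depend on them.* An answer outside $B_j$ remains a local maximizer, hence the global one, for every choice of these heights. Its value is also unchanged.

**(b)** *If an answer does not touch $v$, raising $u_v$ to $1$ leaves the oracle's response unchanged.* This change increases $f^*$ but fixes its value at the answer.

**(c)** *If the answer $y$ to $x$ lies in $B_i$, with $i\in\{j,j+1\}$, and touches vertices $v,v'$ of $\Sigma_j$, then*
$$|u_v-u_{v'}-c_{v,v'}(x)|\le20n^3\,\frac{A_j}{a_j}\cdot\frac{h_i}{h_j},$$
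*where the function $c_{v,v'}$ does not depend on the remaining heights.*

To prove (c), note that $y$ lies in the relative interior of a face containing $v$ and $v'$. On that face $F_j$ is affine. Optimality of $y$ in the directions $\pm(v-v')$, together with (7), gives
$$\big|\langle x-A_j\nabla q(b),v-v'\rangle-F_j(v)+F_j(v')\big|\le A_j\sqrt nh_j\big(n^2h_{j+1}+(n+1)\|y-b\|\big)\le5n^{2.5}A_jh_jh_i .$$
The remaining heights enter $F_j(v)-F_j(v')$ only through $a_jh_j^2(u_v-u_{v'})/(4\sqrt n)$, which proves (c).

**Lemma D.1.** *Suppose level $j$ is nested. Under the conditioning above:*

1. *If $A_j/a_j\le2/K$, then $\mathbb P\{t_{j+1}<t_j+n/2\}\le10^{-3}$.*
2. *If $A_jh_{j+1}/(a_jh_j)\le2/K$, then $\mathbb P\{t_{j+1}=t_j<\infty\}\le10^{-3}$.*

*Proof.* By (a), $t_j$ is fixed, and we may assume it is finite. No vertex of $\Sigma_j$ is touched before time $t_j$, and all are touched at time $t_{j+1}$. Put $p=80n^3/K$.

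For item 2, the query at time $t_j$ is fixed by (a). Fact (c) with $i=j+1$ confines a difference of two independent uniform heights to a fixed interval of length $p$. This has probability at most $p\le10^{-3}$.

For item 1, record the time at which each vertex is first touched. These times take at most $\lceil n/2\rceil$ possible values, so there are at most $n^{n+1}$ schedules. Fix one. By (b), on the event that this schedule occurs, the query at time $t$ equals a fixed function of the heights of the vertices scheduled before $t$.

If $k$ vertices are scheduled at time $t$, then (c) with $i=j$ imposes $k-1$ constraints on their heights. Given the earlier heights, these hold with probability at most $p^{k-1}$. In total there are at least $n+1-\lceil n/2\rceil\ge(n+1)/2$ constraints. The probability is therefore at most $(n^2p)^{(n+1)/2}\le10^{-3}$. ∎

### D.3 Proof of Theorem 5.1

Count the output as one extra query. In each case we choose $J\ge1$ with $h_{J+1}\ge\varepsilon$. A run that succeeds with $N$ queries then has
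$$N\ge t_{J+1}-t_1=\sum_{j=1}^J(t_{j+1}-t_j).$$
Call a level *bad* if it is not nested or if the relevant event of Lemma D.1 occurs. Each level is bad with probability at most $0.002$. By Markov's inequality, at least half of the levels $1,\dots,J$ are good with probability $0.99$. On that event, success implies $N\ge nJ/4$ under item 1 of the lemma, and $N\ge J/2$ under item 2. Averaging over the heights gives a fixed $f$ with the same guarantee. It remains to choose the parameters.

**Item 1.** Let $k=\lceil1/(1-\nu)\rceil$, and take
$$a_j=K^{-j},\qquad a_\infty=0,\qquad h_j=K^{-kj},\qquad J+1=\lfloor\ell/(k\log K)\rfloor.$$
Then $A_j/a_j\le2/K$, and (9) gives A2 with $R=1$. With $t=\|x-x'\|$, inequality (8) gives $\|\nabla f(x)-\nabla f(x')\|\le K^it+2n^2K^{-ki}$ for every $i\ge1$.

If $0<t\le1$, choose the least $i\ge1$ with $K^{-(k+1)i}\le t$. The bound is then at most $2Kt^{k/(k+1)}\le2Kt^\nu$. If $t>1$, take $i=1$ to obtain $2Kt$.

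**Item 2.** Take $J+1=\lfloor\min\{\ell,\log\Lambda\}/\log K\rfloor$ and $h_j=K^{-j}$. Let $a_j=K^{-j}$ for $j\le J$, $a_j=0$ for $j>J$, and $a_\infty=K^{-J-1}$. Again $A_j/a_j\le2/K$ for $j\le J$, and A2 holds with $R=1$. Since $f^*$ is $a_\infty$-strongly convex, $f$ is $L$-smooth with $L=K^{J+1}\le\Lambda$.

**Item 3.** Take $J+1=\lfloor\ell/\log(K\ell)\rfloor$ and $h_j=(KJ)^{-j}$. Let $a_j=1/J$ for $j\le J$, $a_j=0$ for $j>J$, and $a_\infty=1$. Then $A_jh_{j+1}/(a_jh_j)\le2/K$ for $j\le J$. The function $f$ is $1$-smooth, and (9) gives A2 with $R=6n^2$. ∎
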